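# Real and Complex Gaussian Sketches Interlace: Randomized Tensor SVD with One Random Slice and Any Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized algorithms for the tensor SVD (t-SVD) start from one of two random tensors. One has a single Gaussian frontal slice, and the other is Gaussian throughout. We ask how much this choice affects the accuracy, and prove that it is worth at most one unit of oversampling. For every data tensor and every number of passes, the mean squared projection error of the first choice at width $\ell$ lies between those of the second at widths $\ell+1$ and $\ell-1$. Neither shift can be removed. The result follows from an interlacing theorem for real and complex Gaussian sketches of a complex matrix, which holds for each singular vector separately. As an application, we bound the error after truncation to the target tubal rank. For two passes this gives the sharp factor $1+R/(P-1)$, whose usual proof fails on complex Fourier slices.

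## 1. Introduction

The t-product of Kilmer and Martin [2] gives third-order tensors a singular value decomposition with an optimal truncation property. Computing it requires a matrix SVD of every frontal slice in the Fourier domain, which is expensive for large data. Zhang, Saibaba, Kilmer and Aeron [4] therefore adapted the randomized SVD [3] to this setting. Ahmadi-Asl, Phan and Cichocki [1], building on [5], extended the method to any budget of $v\ge2$ passes.

Two different random tensors appear in [1]. Its definition of a random tensor follows [4], so only the first frontal slice is nonzero. Its algorithms draw every entry at random. The first choice needs $I_3$ times fewer random numbers, and its first product needs no Fourier transform. However, it applies a *real* Gaussian matrix to *complex* Fourier slices, where the second choice applies complex Gaussian matrices. It is natural to ask what the cheaper choice costs on a given tensor.

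Existing analyses do not answer this. The average Frobenius bound of Halko, Martinsson and Tropp [3, Theorem 10.5] concerns real data. It is stated for complex data and a real sketch in [4, Theorem 1], with a reference to [3] for the proof, and [1] uses it slice by slice in the same way. But the moment identity behind that proof is false in this setting (Example 1). Separating real and imaginary parts gives a valid bound, but doubles the target rank $R$ and so requires width at least $2R+2$.

The sharpest worst-case Frobenius bounds, due to Epperly and Webber [6], assume that the sketch is invariant under the unitary group of the data's field. Their real and complex constants differ by about one column, with each sketch applied to data over its own field. Marzetta, Tucci and Simon [7] computed the expected projector of a complex sketch exactly, again using unitary invariance. We work without this invariance and compare the two sketches on the same input.

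The contributions are the following.

- We prove an optimal two-sided comparison of real and complex Gaussian sketches, for every complex matrix and every singular vector.
- We deduce the same comparison for the two random tensors, with any number of passes.
- We bound the error of the truncated output for any oversampling $P\ge2$, with the optimal exponent of the singular value ratios.

Sections 2 and 3 fix the notation and recall the algorithm. Section 4 states the interlacing theorems, and Section 5 applies them to the truncated t-SVD. Section 6 gives examples of sharpness and Section 7 concludes. The proofs are in the Appendix.

## 2. Preliminaries

Tensors are written as $\underline{\mathbf X}$, matrices as $\mathbf X$ and vectors as $\mathbf x$. A bar denotes complex conjugation, a superscript $*$ the conjugate transpose and $\dagger$ the pseudoinverse. A real or complex *Gaussian matrix* has independent standard real or complex normal entries.

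For $\underline{\mathbf X}\in\mathbb R^{I_1\times I_2\times I_3}$, the *Fourier slices* $\widehat{\mathbf X}^{(f)}$ are the frontal slices of $\mathrm{fft}(\underline{\mathbf X},[\,],3)$. They satisfy
$$\|\underline{\mathbf X}\|_F^2=\frac1{I_3}\sum_{f=1}^{I_3}\|\widehat{\mathbf X}^{(f)}\|_F^2.\tag{1}$$

**Definition 1 (t-product and transpose).** The tensors $\underline{\mathbf X}*\underline{\mathbf Y}$ and $\underline{\mathbf X}^T$ have Fourier slices $\widehat{\mathbf X}^{(f)}\widehat{\mathbf Y}^{(f)}$ and $(\widehat{\mathbf X}^{(f)})^*$, respectively.

**Definition 2 (Random tensors of width $\ell$).** A tensor $\underline{\mathbf\Omega}\in\mathbb R^{I_2\times\ell\times I_3}$ is a *one-slice* random tensor if its first frontal slice is a real Gaussian matrix and the others vanish. It is a *full* random tensor if all its entries are independent standard normal variables.

All Fourier slices of a one-slice tensor equal the same real Gaussian matrix. Up to scaling, the Fourier slices of a full tensor are real Gaussian for $f=1$ and $f=I_3/2+1$, and complex Gaussian otherwise.

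## 3. Tensor SVD with an arbitrary number of passes

The truncated t-SVD of tubal rank $R$ replaces each Fourier slice by a best rank-$R$ approximation. The operation $\mathrm{orth}$ takes the orthonormal QR factor of each Fourier slice. Algorithm 6 of [1] can be written as follows.

**Algorithm 1.** The inputs are $\underline{\mathbf X}$, a budget $v\ge2$, and a random tensor $\underline{\mathbf\Omega}$ of width $\ell=R+P$.

1. Set $\underline{\mathbf Q}=\underline{\mathbf\Omega}$.
2. For $j=1,\dots,v-1$, replace $\underline{\mathbf Q}$ by $\mathrm{orth}(\underline{\mathbf X}*\underline{\mathbf Q})$ if $j$ is odd, and by $\mathrm{orth}(\underline{\mathbf X}^T*\underline{\mathbf Q})$ if $j$ is even.
3. In factored form, compute $\underline{\mathbf X}_v=\underline{\mathbf Q}*\underline{\mathbf Q}^T*\underline{\mathbf X}$ if $v$ is even, and $\underline{\mathbf X}_v=\underline{\mathbf X}*\underline{\mathbf Q}*\underline{\mathbf Q}^T$ if $v$ is odd.
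4. Return the truncated t-SVD $\underline{\mathbf X}_{v,R}$ of $\underline{\mathbf X}_v$.

The error analyzed in [1, 4] is that of the projection $\underline{\mathbf X}_v$. We write $\mathcal E_{\rm one}(v,\ell)$ and $\mathcal E_{\rm full}(v,\ell)$ for $\mathbb E\|\underline{\mathbf X}-\underline{\mathbf X}_v\|_F^2$ under the two random tensors. At width zero the projection is zero.

Let $\mathbf U\mathbf\Sigma\mathbf V^*$ be a full SVD of one Fourier slice, with singular values $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $n=I_2$. Let $\mathbf\Omega$ be the corresponding slice of the random tensor. In the basis $\mathbf U$ for even $v$, or $\mathbf V$ for odd $v$, step 2 computes the range of
$$\mathbf Y=\mathrm{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n})\,\mathbf V^*\mathbf\Omega,\tag{2}$$
where $\lambda_k=\sigma_k^{2(v-1)}$. If $\mathbf\Pi$ is the orthogonal projector onto this range, the squared projection error of the slice is
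$$\sum_{k=1}^n\sigma_k^2\,(1-\mathbf\Pi_{kk}).\tag{3}$$
The number $1-\mathbf\Pi_{kk}$ is the squared sine of the angle between the $k$-th singular vector and the sketched subspace.

## 4. An interlacing theorem for the two random tensors

For arbitrary positive $\lambda_1,\dots,\lambda_n$ and a unitary $\mathbf V\in\mathbb C^{n\times n}$, define $\mathbf Y$ by (2). Let $q_k^{\mathbb R}(\ell)$ and $q_k^{\mathbb C}(\ell)$ be the values of $\mathbb E(1-\mathbf\Pi_{kk})$ when $\mathbf\Omega$ is a real or a complex $n\times\ell$ Gaussian matrix. The first depends on $\mathbf V$, while the second does not.

**Theorem 1 (Interlacing for matrices).** For every unitary $\mathbf V$, all positive $\lambda_1,\dots,\lambda_n$, every $k$ and every $1\le\ell\le n-1$,
$$q_k^{\mathbb C}(\ell+1)\;\le\;q_k^{\mathbb R}(\ell)\;\le\;q_k^{\mathbb C}(\ell-1).$$

*Proof.* See the Appendix.

Since the $\lambda_k$ are arbitrary, the theorem covers any fixed polynomial or rational filter as well as subspace iteration. Combining it with (1) and (3) answers our question.

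**Theorem 2 (Interlacing for Algorithm 1).** For every real tensor $\underline{\mathbf X}$, every $v\ge2$ and every $1\le\ell<\min\{I_1,I_2\}$,
$$\mathcal E_{\rm full}(v,\ell+1)\;\le\;\mathcal E_{\rm one}(v,\ell)\;\le\;\mathcal E_{\rm full}(v,\ell-1).$$

*Proof.* See the Appendix.

Thus, on every input, $I_2(\ell+1)$ random numbers give at least the mean accuracy of the $I_2\ell I_3$ numbers in a full tensor. No spectral gap or incoherence is assumed.

## 5. An application to the truncated t-SVD

Truncation in step 4 increases the error, so a bound on the projection does not by itself cover the output. Because Theorem 1 treats singular vectors separately, it also controls this step. Let $\sigma_j^{(f)}$ be the singular values of $\widehat{\mathbf X}^{(f)}$.

**Theorem 3 (Average Frobenius error after truncation).** Let $v\ge2$, $P\ge2$ and $R+P\le\min\{I_1,I_2\}$. With either random tensor,
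$$\mathbb E\|\underline{\mathbf X}-\underline{\mathbf X}_{v,R}\|_F^2\le\frac1{I_3}\sum_{f=1}^{I_3}\sum_{j>R}(\sigma_j^{(f)})^2\left(1+\frac1{P-1}\sum_{i=1}^R\Big(\frac{\sigma_j^{(f)}}{\sigma_i^{(f)}}\Big)^{2(v-2)}\right),$$
where terms with $\sigma_j^{(f)}=0$ are omitted.

*Proof.* See the Appendix.

For $v=2q+2$, this supplies a proof of the average bound stated in [4]. It also strengthens that bound, since it holds after truncation and retains the individual singular value ratios. The shift of exactly one column in Theorem 1 is what produces the denominator $P-1$.

For odd $v$, the exponent $2(2v-1)$ is stated in [1]. The proof there treats $(\mathbf X^T\mathbf X)^v\mathbf\Omega$, whereas the algorithm forms $(\mathbf X^T\mathbf X)^{(v-1)/2}\mathbf\Omega$. Example 4 shows that $2(v-2)$ cannot be increased.

## 6. Examples

Each example concerns a matrix $\mathbf A$. It gives a real tensor with any $I_3\ge3$ by placing $\mathbf A$ and $\bar{\mathbf A}$ at two conjugate frequencies and zeros elsewhere. We write $\mathbf z_j$ for the rows of $\mathbf V^*\mathbf\Omega$, and $\mathbf Z_1$ for its first $R$ rows.

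For a Gaussian $\mathbf Z_1$, the inverse Wishart mean $\mathbb E(\mathbf Z_1\mathbf Z_1^*)^{-1}$ is $\mathbf I/(\ell-R-1)$ in the real case and $\mathbf I/(\ell-R)$ in the complex case, provided the denominator is positive.

**Example 1 (The standard argument fails).** For $R=1$, the proof in [3] uses $\mathbb E|\mathbf z_2\mathbf z_1^\dagger|^2=1/(\ell-2)$. Let the first two right singular vectors be $(1,\pm\mathrm i,0,\dots,0)^T/\sqrt2$, and let $\mathbf\Omega$ be real. Then $\mathbf z_1$ is complex Gaussian and $\mathbf z_2=\bar{\mathbf z}_1$. By (7) below,
$$\mathbb E|\mathbf z_2\mathbf z_1^\dagger|^2=\mathbb E\frac{|\mathbf z_1\mathbf z_1^T|^2}{\|\mathbf z_1\|^4}=\frac2{\ell+1}.$$
This exceeds $1/(\ell-2)$ for every $\ell\ge6$.

**Example 2 (The upper inequality is sharp).** Take $v=2$, $\ell\ge R+2$ and $\mathbf A=\mathrm{diag}(\sqrt L\,\mathbf I_R,N^{-1/2}\mathbf I_N)$. As $N\to\infty$, the Gram matrix of the last $N$ rows of $\mathbf Y$ tends to $\mathbf I$. By bounded convergence, the mean of (3) tends to $1+\mathbb E\,\mathrm{tr}(\mathbf Z_1\mathbf Z_1^*+L^{-1}\mathbf I)^{-1}$. Letting $L\to\infty$ gives
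$$1+\frac R{\ell-R-1}\quad\text{(real sketch)},\qquad 1+\frac R{\ell-R}\quad\text{(complex sketch)}.$$
Hence $\mathcal E_{\rm one}(2,\ell)/\mathcal E_{\rm full}(2,\ell-1)\to1$, and eventually $\mathcal E_{\rm one}(2,\ell)>\mathcal E_{\rm full}(2,\ell)$. This also shows that the factor $1+R/(P-1)$ in Theorem 3 is sharp.

**Example 3 (One slice can be strictly better).** Take $n=2$, $\ell=1$, $v=2$, $\lambda_1\ne\lambda_2$, and the singular vectors of Example 1. The error is
$$\frac{\lambda_1\lambda_2}{s\lambda_1+(1-s)\lambda_2},\qquad s=\frac{|z_1|^2}{|z_1|^2+|z_2|^2}.$$
A real sketch gives $s=1/2$, while a complex sketch makes $s$ uniform on $[0,1]$. By strict convexity, $\mathcal E_{\rm one}(2,1)<\mathcal E_{\rm full}(2,1)$. So the lower inequality also needs its shift.

**Example 4 (The exponent is optimal).** Take $R=1$ and $\mathbf A=\mathrm{diag}(1,\tau\mathbf I_N)$ with $N\tau^{2(v-1)}=1$. By (3), the mean error exceeds the optimum $N\tau^2$ by at least $\mathbb E(1-\mathbf\Pi_{11})-\ell\tau^2$. As $N\to\infty$, this tends to $\mathbb E(1+\|\mathbf z_1\|^2)^{-1}>0$. A bound with an exponent $\theta>2(v-2)$ would allow an excess of only $O(N\tau^{2+\theta})$, which tends to zero.

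## 7. Conclusion and future works

The two random tensors used for the randomized t-SVD have mean projection errors within one unit of oversampling of each other. This holds on every input and for every pass budget, and it is optimal. The underlying theorem applies whenever a real Gaussian matrix is used to sketch complex data.

For the truncated output we have proved an error bound, but not interlacing. We leave that question open, together with the corresponding comparison in the spectral norm.

## Appendix

The proof of Theorem 1 starts by writing an inverse determinant as a Gaussian integral. This device is standard in the supersymmetry method for Wishart matrices; see [8]. We use it to obtain an exact formula for $q_k^{\mathbb R}-q_k^{\mathbb C}$, and then add total derivatives until the integrand has a sign.

### A.1. Notation and the complex sketch

Fix $k$ and $2\le\ell\le n-1$. In A.1–A.4, **the indices $i,j$ exclude $k$, and $m$ runs over all of $1,\dots,n$.** For $t>0$, put
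$$d_m=\frac{t\lambda_m}{1+t\lambda_m},\qquad x_m=1-d_m.$$
A dot denotes $t\,\partial/\partial t$, so $\dot d_m=d_mx_m$.

Consider independent trials with success probabilities $d_m$. Let $p_S(r)$ and $T_S(r)$ be the probabilities that exactly $r$, and at least $r$, of the trials *outside* $S$ succeed. If $e_r^S$ is the $r$-th elementary symmetric polynomial of $(\lambda_m)_{m\notin S}$, then $p_S(r)=t^re_r^S\prod_{m\notin S}x_m$. Set
$$T=T_k(\ell),\qquad h_i=x_i\,p_{ik}(\ell-1)=T_{ik}(\ell-1)-T,\qquad g=d_kx_k\,p_k(\ell-1).$$
Counting successes, and conditioning on one trial, give
$$\begin{aligned}
\sum_{j\ne i}d_j\,p_{ijk}(\ell-2)&=(\ell-1)p_{ik}(\ell-1),& \dot T&=\sum_id_ih_i,\\
\sum_{j\ne i}d_jx_j\,p_{ijk}(\ell-2)&=\dot T+\dot h_i,& (x_i-x_j)\,p_{ijk}(\ell-2)&=h_i-h_j.
\end{aligned}\tag{4}$$
Let $\pi_i=\lambda_ie_{\ell-2}^{ik}/e_{\ell-1}^k$. These numbers lie in $[0,1]$, do not depend on $t$, and satisfy
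$$\sum_i\pi_i=\ell-1,\qquad h_i=(1-\pi_i)\,p_k(\ell-1).$$

Let $\mathbf G=\mathbf Y^*\mathbf Y$, and let $\mathbf G_k$ be the Gram matrix of $\mathbf Y$ with row $k$ removed. The matrix determinant lemma gives $1-\mathbf\Pi_{kk}=\det\mathbf G_k/\det\mathbf G$. Writing the Gaussian integral for $1/\det\mathbf G$ in polar coordinates, we obtain
$$1-\mathbf\Pi_{kk}=\frac{\det\mathbf G_k}{(\ell-1)!}\int_0^\infty t^\ell\,\mathbb E_{\mathbf z}\,e^{-t\mathbf z^*\mathbf G\mathbf z}\,\frac{dt}t,\tag{5}$$
where $\mathbf z$ is uniform on the unit sphere of $\mathbb C^\ell$.

For a complex sketch, unitary invariance lets us take $\mathbf z=\mathbf e_1$. Let $\mathbf a$ be the first column of $\mathbf V^*\mathbf\Omega$. The Cauchy–Binet formula gives $\mathbb E[\det\mathbf G_k\mid\mathbf a]=(\ell-1)!\sum_i\lambda_i|a_i|^2e_{\ell-1}^{ik}$. Also $\mathbb E|a_i|^2e^{-t\sum\lambda_m|a_m|^2}=x_i\prod_mx_m$. Therefore
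$$q_k^{\mathbb C}(\ell)=\int_0^\infty x_k\dot T\,\frac{dt}t=\int_0^\infty d_kx_kT_k(\ell)\,\frac{dt}t.$$
This is an integral form of a quantity computed in [7]. The derivation also holds for $\ell=1$, so
$$q_k^{\mathbb C}(\ell-1)-q_k^{\mathbb C}(\ell)=\int_0^\infty g\,\frac{dt}t.\tag{6}$$

### A.2. Two real columns

For a real sketch, only real rotations are available. Put $\varrho=|\mathbf z^T\mathbf z|$, $u=\varrho^2$ and $c_\pm=\sqrt{(1\pm\varrho)/2}$. A phase and a real orthogonal matrix take $\mathbf z$ to $c_+\mathbf e_1+\mathrm ic_-\mathbf e_2$.

The numbers $c_\pm^2$ are the eigenvalues of the Gram matrix of $\mathrm{Re}\,\mathbf z$ and $\mathrm{Im}\,\mathbf z$. This is a trace-normalized $2\times2$ real Wishart matrix with $\ell$ degrees of freedom, so $\varrho$ has density proportional to $\varrho(1-\varrho^2)^{(\ell-3)/2}$ [9]. Thus averages over $u$ are given by
$$\mathbb E_uF=\frac{\ell-1}2\int_0^1(1-u)^{(\ell-3)/2}F\,du.\tag{7}$$

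Let $\boldsymbol\omega_1,\boldsymbol\omega_2$ be the first two columns of $\mathbf\Omega$, and set
$$\boldsymbol\zeta=c_+\boldsymbol\omega_1+\mathrm ic_-\boldsymbol\omega_2,\quad\boldsymbol\eta=c_-\boldsymbol\omega_1-\mathrm ic_+\boldsymbol\omega_2,\quad\mathbf a=\mathbf V^*\boldsymbol\zeta,\quad\mathbf b=\mathbf V^*\boldsymbol\eta.$$
Regard $\mathbf d\in(0,1)^n$ as a free variable, and write
$$\partial_m=\frac\partial{\partial d_m},\quad\theta_m=d_m\partial_m,\quad\nu=\frac{1-u}u,\quad\chi_m=\frac1{1-ud_m},\quad y_m=x_m\chi_m.$$
With $\mathbf D=\mathbf V\mathrm{diag}(\mathbf d)\mathbf V^*$, define
$$\Delta=\det(\mathbf I-u\mathbf D\bar{\mathbf D})^{-1/2},\qquad\Gamma_m=\Delta-(u^{-1}-d_m)\,\partial_m\Delta.$$

**Proposition 4.** The following hold for $0<u<1$.

(a) $\Delta=\sum_\beta w_\beta u^{|\beta|/2}\mathbf d^\beta$, summed over multi-indices of even degree, with $w_\beta\ge0$ and $w_0=1$. Moreover, $\Delta\le(1-u\max_md_m)^{-n/2}$.

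(b) $0\le\Gamma_m\le\Delta$, $\ \partial_i\Gamma_k\le u\chi_i\Gamma_k$, and $\partial_k\Gamma_k\le2u\chi_k\Gamma_k$.

(c) With $t_m=d_m/x_m$ and $i\ne j$,
$$\mathbb E\Big[e^{-\sum t_m|a_m|^2}|a_ib_j-a_jb_i|^2\Big]=\Big(\prod_mx_m\Big)\mathcal L_{ij}\Delta,$$
where
$$\mathcal L_{ij}=x_i+x_j-x_i^2\partial_i-x_j^2\partial_j+\nu\big[(x_i-x_j)^2\partial_i\partial_j-x_j\partial_i-x_i\partial_j\big].$$

*Proof.* (a) Let $\mathbf W=\mathbf V^T\mathbf V$ and $\mathbf S=\mathrm{diag}(\sqrt{\mathbf d})\,\mathbf W\,\mathrm{diag}(\sqrt{\mathbf d})$. The matrix $\mathbf S$ is symmetric. Its singular values $s_m$ are at most $\max_md_m$, and $\Delta=\prod_m(1-us_m^2)^{-1/2}$. This proves the bound.

A complex symmetric matrix is unitarily congruent to the diagonal matrix of its singular values (Takagi's factorization). Hence $\Delta=\mathbb E|\exp(\sqrt u\,\boldsymbol\xi^T\mathbf S\boldsymbol\xi/2)|^2$ for a complex Gaussian vector $\boldsymbol\xi$. Expanding in the orthogonal monomials $\boldsymbol\xi^\beta$ gives the series.

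(b) Put $\mathbf B=\mathbf V\mathrm{diag}(t_m)\mathbf V^*$. Since $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^*=\mathbf I$ and $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^T=\varrho\mathbf I$, Gaussian integration gives
$$\Psi:=\mathbb Ee^{-\sum t_m|a_m|^2}=\det\begin{bmatrix}\mathbf I+\mathbf B&\varrho\bar{\mathbf B}\\ \varrho\mathbf B&\mathbf I+\bar{\mathbf B}\end{bmatrix}^{-1/2}=\Big(\prod_mx_m\Big)\Delta.$$
The density of $\mathbf a$ is proportional to $e^{-\|\mathbf a\|^2/(1-u)}|\psi(\mathbf a)|^2$, where
$$\psi(\mathbf a)=\exp\Big(\frac{\varrho\,\mathbf a^T\mathbf W\mathbf a}{2(1-u)}\Big)=\sum_\alpha\psi_\alpha\mathbf a^\alpha.$$
Integration in polar coordinates gives a second expansion,
$$\Psi=\sum_\alpha C_\alpha\prod_m\kappa_m^{-\alpha_m-1},\qquad\kappa_m=t_m+\frac1{1-u}=\frac1{(1-u)y_m},\tag{8}$$
with $C_\alpha\ge0$ independent of $\mathbf d$. Thus $\Delta=(\prod_m\chi_m)F(\mathbf y)$ for a power series $F$ with nonnegative coefficients.

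Using $\partial_m\chi_m=u\chi_m^2$ and $\partial_my_m=-(1-u)\chi_m^2$, we find
$$\Gamma_k=\nu\chi_k\Big(\prod_m\chi_m\Big)\frac{\partial F}{\partial y_k}(\mathbf y),$$
and likewise for every other index. The last factor is nonnegative and nonincreasing in each $d_m$. This gives $\Gamma_m\ge0$ and both derivative bounds. Finally, $\Gamma_m\le\Delta$ by (a).

(c) From $\bar{\boldsymbol\zeta}=\varrho\boldsymbol\zeta+\sqrt{1-u}\,\boldsymbol\eta$ we get $\overline{\mathbf W\mathbf a}=\varrho\mathbf a+\sqrt{1-u}\,\mathbf b$. Consequently,
$$|a_ib_j-a_jb_i|^2|\psi|^2=\nu\Big|\bar a_i\frac{\partial\psi}{\partial a_j}-\bar a_j\frac{\partial\psi}{\partial a_i}\Big|^2=\nu\Big|\sum_\alpha\psi_\alpha\mathbf a^\alpha\frac{\alpha_j|a_i|^2-\alpha_i|a_j|^2}{a_ia_j}\Big|^2.$$
Distinct terms are orthogonal under integration over the phases. The required expectation is therefore (8) with its $\alpha$-th term multiplied by
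$$\nu\Big[\alpha_j(\alpha_i+1)\frac{\kappa_j}{\kappa_i}+\alpha_i(\alpha_j+1)\frac{\kappa_i}{\kappa_j}-2\alpha_i\alpha_j\Big].$$
The operator $\delta_i=-\partial/\partial t_i$ multiplies that term by $(\alpha_i+1)/\kappa_i$. So the expectation equals
$$\nu\big[(\kappa_i-\kappa_j)^2\delta_i\delta_j+(2\kappa_i-\kappa_j)\delta_i+(2\kappa_j-\kappa_i)\delta_j-2\big]\Psi.$$
Now $\kappa_i=1/x_i+1/\nu$, and after $\prod_mx_m$ is factored out, $\delta_i$ acts as $x_i-x_i^2\partial_i$. Substituting gives $\mathcal L_{ij}$. ∎

We also need a decay estimate. Since $1-ud_m\ge\max\{1-u,x_m\}$, part (a) gives
$$\Delta\le C(1-u)^{-(\ell-2)/2}\,t^{(n-\ell+2)/2}\qquad(t\ge1).$$
Also $g=O(t^{\ell-n-1})$ as $t\to\infty$, and $g\to0$ as $t\to0$. Because $n>\ell$,
$$g\,\mathbb E_u\Delta\to0\qquad\text{as }t\to0\text{ and as }t\to\infty.\tag{9}$$

### A.3. An exact formula for the difference

Return to $d_m=d_m(t)$. Abbreviate $d=d_k$, $x=x_k$, $\chi=\chi_k$, $y=y_k$ and $\Gamma=\Gamma_k$. Define
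$$\mu=(1-u)^{(\ell-1)/2}g\chi,\qquad\langle F\rangle=\lim_{N\to\infty}\frac12\int_{1/N}^N\int_0^1\mu F\,du\,\frac{dt}t.$$

**Proposition 5.** We have $q_k^{\mathbb R}(\ell)-q_k^{\mathbb C}(\ell)=\langle J_0\rangle$, where
$$J_0=\sum_id_i(1-\pi_i)\big[\Gamma_i-\Gamma-(d_i-d)\,\partial_i\Gamma\big].$$

*Proof.* The change from $(\boldsymbol\omega_1,\boldsymbol\omega_2)$ to $(\boldsymbol\zeta,\boldsymbol\eta)$ is unitary, so it preserves $\det\mathbf G_k$. The other $\ell-2$ columns of $\mathbf V^*\mathbf\Omega$ are independent with covariance $\mathbf I$. Their maximal minors are therefore orthogonal in $L^2$, each with squared norm $(\ell-2)!$. The Cauchy–Binet and Laplace expansions give
$$\mathbb E[\det\mathbf G_k\mid\mathbf a,\mathbf b]=(\ell-2)!\sum_{i<j}\lambda_i\lambda_j\,e_{\ell-2}^{ijk}\,|a_ib_j-a_jb_i|^2.$$
By (5), Tonelli's theorem and Proposition 4(c),
$$q_k^{\mathbb R}(\ell)=\int_0^\infty\frac x{\ell-1}\,\mathbb E_u\sum_{i<j}d_id_j\,p_{ijk}(\ell-2)\,\mathcal L_{ij}\Delta\;\frac{dt}t.\tag{10}$$
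By (4), the inner sum is
$$(\ell-1)\Big(\dot T\Delta-\sum_ix_ih_i\theta_i\Delta\Big)+\nu\Big(\sum_{i<j}(x_i-x_j)(h_i-h_j)\theta_i\theta_j\Delta-\sum_i(\dot T+\dot h_i)\theta_i\Delta\Big).$$

Insert the series of Proposition 4(a). Together with its derivatives, it converges uniformly for $u\in[0,1]$ and $t$ in compact intervals. The term $\beta=0$ contributes $x\dot T$ to the integrand of (10), and hence contributes $q_k^{\mathbb C}(\ell)$ to the integral.

For $M=|\beta|>0$, formula (7) gives
$$\frac{\mathbb E_u[\nu u^{M/2}]}{\ell-1}=\frac{\mathbb E_uu^{M/2}}M.\tag{11}$$
We also have
$$\sum_{i<j}\beta_i\beta_j(x_i-x_j)(h_i-h_j)=(M-\beta_k)\sum_i\beta_ix_ih_i-\sum_i\beta_ix_i\sum_j\beta_jh_j.$$
So the contribution of $\beta$ to the integrand is $w_\beta$, times the quantity (11), times
$$\begin{aligned}
&x\mathbf d^\beta\Big[\beta_k\dot T-\beta_k\sum_i\beta_ix_ih_i-\sum_i\beta_ix_i\sum_j\beta_jh_j-\sum_i\beta_i\dot h_i\Big]\\
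&\quad=x\mathbf d^\beta\sum_ih_i\big[\beta_kd_i-\beta_id+\beta_i\beta_k(d_i-d)\big]-t\frac\partial{\partial t}\Big(x\mathbf d^\beta\sum_i\beta_ih_i\Big).
\end{aligned}$$

Sum over $\beta$, using the left side of (11). The differentiated expression becomes $x\sum_ih_i\mathbb E_u[\nu\theta_i\Delta]/(\ell-1)$. Since $\Gamma_i\ge0$, we have $0\le\nu\theta_i\Delta\le d_i\Delta$. As $d_i/d$ is bounded in $t$, the expression is $O(g\,\mathbb E_u\Delta)$, and its boundary values vanish by (9).

The remaining part of the integrand is
$$\frac g2\int_0^1(1-u)^{(\ell-1)/2}\sum_id_i(1-\pi_i)\,\frac{\partial_k\Delta-\partial_i\Delta+(d_i-d)\partial_i\partial_k\Delta}u\,du.$$
By the definition of $\Gamma_m$, the last fraction equals $\chi[\Gamma_i-\Gamma-(d_i-d)\partial_i\Gamma]$. ∎

### A.4. Proof of Theorem 1

**Step 1: three total derivatives.** The weight $\mu$ satisfies
$$\frac{\dot\mu}\mu=\ell-\sum_id_i-2d+udx\chi,\qquad\frac{\partial_u\mu}\mu=d\chi-\frac{\ell-1}{2(1-u)}.$$
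Proposition 4(a) gives
$$2u\,\partial_u\Delta=\sum_m\theta_m\Delta,\qquad2u\,\partial_u\Gamma=\sum_m\theta_m\Gamma+\chi(\Delta-\Gamma).$$
Define $J_1,J_2,J_3$ by
$$\begin{aligned}
\mu J_1&=-t\partial_t(\mu\Delta)-2\partial_u\big((1-u)\mu\Delta\big),\\
\mu J_2&=t\partial_t(\mu d\,\Gamma),\\
\mu J_3&=2\partial_u(u\mu x\Gamma)-t\partial_t(\mu x\Gamma).
\end{aligned}$$
Expanding with $\sum_i\pi_i=\ell-1$ and $1+ud\chi=\chi$, we get
$$\begin{aligned}
J_1&=\sum_id_i\Gamma_i+d\,\Gamma+x\chi\Delta,\\
J_2&=d\sum_md_mx_m\partial_m\Gamma+d\,\Gamma\Big(\sum_i(\pi_i-d_i)+1-2d+x\chi\Big),\\
J_3&=x\sum_md_m^2\partial_m\Gamma+x\chi\Delta+x\Gamma\Big(\sum_i\Big(d_i-\frac{\pi_i}{1-u}\Big)+d(2+\chi)\Big).
\end{aligned}$$

For fixed $t$, the functions $\Delta$ and $\Gamma$ are smooth on $0\le u\le1$. The weight $\mu$ vanishes at $u=1$, and $\mu\Delta=g$ at $u=0$. The boundary terms in $t$ are $O(g\,\mathbb E_u\Delta)$, because $(1-u)\chi\le1$ and $0\le\Gamma\le\Delta$. They vanish by (9). Together with (6), this gives
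$$\langle J_1\rangle=q_k^{\mathbb C}(\ell-1)-q_k^{\mathbb C}(\ell),\qquad\langle J_2\rangle=\langle J_3\rangle=0.$$

**Step 2: a nonnegative combination.** Let
$$\varepsilon=\max\{\pi_i:\lambda_i\le\lambda_k\}\in[0,1],$$
with $\varepsilon=0$ if the set is empty. This number depends on neither $t$ nor $u$. By Proposition 5 and Step 1,
$$q_k^{\mathbb C}(\ell-1)-q_k^{\mathbb R}(\ell)=\langle J\rangle,\qquad J=J_1-J_0+(1-\varepsilon)J_2-J_3.$$
We show that $J\ge0$ pointwise. Collecting terms with $xd_i-dx_i=d_i-d$ gives
$$J=\sum_i\pi_id_i\Gamma_i-\sum_i\gamma_i\,\partial_i\Gamma-\varepsilon d^2x\,\partial_k\Gamma+K\Gamma,$$
where
$$\begin{aligned}
\gamma_i&=\pi_id_i(d_i-d)+\varepsilon d\,d_ix_i,\\
K&=\sum_i\pi_i\Big(\frac{1-ud}{1-u}-d_i\Big)-\varepsilon d\Big(\sum_i(\pi_i-d_i)+1-2d+x\chi\Big).
\end{aligned}$$

Each $\gamma_i$ is nonnegative. This is clear if $\lambda_i>\lambda_k$, and otherwise it follows from $\pi_i\le\varepsilon$ and $d-d_i\le d\,x_i$. Proposition 4(b) therefore gives $J\ge K_1\Gamma$, with
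$$K_1=K-u\sum_i\gamma_i\chi_i-2\varepsilon ud^2x\chi.$$
The identities
$$d_i+ud_i(d_i-d)\chi_i=(1-ud)d_i\chi_i,\qquad\frac1{1-u}-d_i\chi_i=\frac{y_i}{1-u},\qquad d_m-ud_mx_m\chi_m=1-y_m$$
reduce this to
$$K_1=\sum_i\Big[\pi_iy_i\frac{1-ud}{1-u}-\varepsilon d(\pi_i+y_i-1)\Big]+\varepsilon d(1-3y).$$

Since $\pi_i+y_i-1\le\pi_iy_i$ and $\varepsilon\le1$, the $i$-th bracket is at least
$$\pi_iy_i\Big(\frac{1-ud}{1-u}-d\Big)=\pi_iy_i\,\frac x{1-u}=\pi_iy_i\,\frac{y\,d}{1-y}.$$
Moreover, $y_m=1/(1+(1-u)t\lambda_m)$ decreases with $\lambda_m$. The index that defines $\varepsilon$ thus gives $\sum_i\pi_iy_i\ge\varepsilon y$. Hence
$$K_1\ge\varepsilon d\Big(\frac{y^2}{1-y}+1-3y\Big)=\varepsilon d\,\frac{(1-2y)^2}{1-y}\ge0.$$
This proves the upper inequality for $2\le\ell\le n-1$. For $\ell=1$ it is trivial, since $q_k^{\mathbb C}(0)=1$.

**Step 3: the lower inequality.** We use a duality that appears for complex sketches in [7, Section V]. The orthogonal complement of the range of $\mathbf\Omega$ is distributed as the range of an $n\times(n-\ell)$ Gaussian matrix over the same field. If $\mathbf\Omega_\perp$ spans it, then $\mathrm{diag}(\lambda_m^{-1/2})\mathbf V^*\mathbf\Omega_\perp$ spans the orthogonal complement of the range of $\mathbf Y$.

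Thus $q_k(\ell;\lambda)=1-q_k(n-\ell;\lambda^{-1})$ for both fields. The upper inequality now yields
$$q_k^{\mathbb R}(\ell;\lambda)=1-q_k^{\mathbb R}(n-\ell;\lambda^{-1})\ge1-q_k^{\mathbb C}(n-\ell-1;\lambda^{-1})=q_k^{\mathbb C}(\ell+1;\lambda).\qquad∎$$

### A.5. Proof of Theorem 2

Consider a Fourier slice of rank $r$. For either kind of sketch, $\mathbf Y$ has rank $\min\{r,\ell\}$ almost surely, because some minor of that order is a nonzero polynomial in the entries of $\mathbf\Omega$.

Put $\lambda_k=\sigma_k^{2(v-1)}+\delta$. The mean error of the slice is the limit of $\sum_k\sigma_k^2q_k(\ell)$ as $\delta\downarrow0$. For $\ell\le r$, this follows from continuity of the projector and bounded convergence. For $\ell>r$, both quantities vanish, by the case $\ell=r$ and monotonicity in the width.

At frequencies where the full tensor has a complex Gaussian slice, multiply Theorem 1 by $\sigma_k^2$, sum over $k$ and let $\delta\downarrow0$. At the other frequencies both sketches are real Gaussian, and the inequalities follow from monotonicity in the width. Summing over the frequencies with (1) completes the proof. ∎

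### A.6. Proof of Theorem 3

Fix a Fourier slice. If its rank is at most $\ell=R+P$, the algorithm almost surely returns its exact truncated SVD. Assume therefore that its rank is larger. With the notation of Section 6, define for $i\le R$
$$\varphi_i=\min\Big\{\sum_{j>R}\lambda_j|\mathbf z_j\mathbf w|^2:\ \mathbf Z_1\mathbf w=\mathbf e_i\Big\}.$$
We claim that
$$\mathbb E\varphi_i\le\frac1{P-1}\sum_{j>R}\lambda_j.\tag{12}$$

For a complex sketch of width at least $\ell-1$, choose $\mathbf w=\mathbf Z_1^\dagger\mathbf e_i$. Independence of the rows and the inverse Wishart mean give (12).

For a real sketch of width $\ell$, monotonicity lets us assume $\lambda_j>0$ for $j>R$. Replace $\lambda_1,\dots,\lambda_R$ in (2) by a common value $L$. Then
$$L(1-\mathbf\Pi_{ii})=\min_{\mathbf w}\Big\{L\|\mathbf Z_1\mathbf w-\mathbf e_i\|^2+\sum_{j>R}\lambda_j|\mathbf z_j\mathbf w|^2\Big\}$$
increases to $\varphi_i$ as $L\to\infty$. By Theorem 1 and monotone convergence, $\mathbb E\varphi_i$ is at most its value for a complex sketch of width $\ell-1$. This proves (12).

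Now take $\lambda_j=\sigma_j^{2(v-1)}$ for all $j$, and let $\mathbf w_i$ attain $\varphi_i$. The vector $\sigma_i^{2-v}\mathbf Y\mathbf w_i$ lies in the computed subspace. Its first $R$ coordinates form $\sigma_i\mathbf e_i$, and the rest have squared norm $\sigma_i^{-2(v-2)}\varphi_i$.

Form the matrix with these $R$ columns followed by zeros. It has rank at most $R$, and its squared Frobenius distance from $\mathrm{diag}(\sigma_j)$ is
$$\sum_{j>R}\sigma_j^2+\sum_{i\le R}\sigma_i^{-2(v-2)}\varphi_i.$$
Step 4 of Algorithm 1 returns the best rank-$R$ approximation whose columns (for even $v$) or rows (for odd $v$) lie in the computed subspace. Its error is therefore no larger. Taking expectations, and using (12) and (1), gives the result. ∎
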